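# The Shared Model Is Not Enough: Download Complexity of Partial Model Personalization

Claude

*Autonomous unpublished manuscript*

## Abstract

In large federated systems, most devices never take part in training. They download the final shared model and finetune their personal parameters. We show that, for smooth nonconvex losses, no method of this kind has the stationarity guarantee of stateful training. For every protocol that finds $\varepsilon$-stationary points, there is an instance on which 99% of the devices either make exponentially many gradient queries or download $\Omega(d_0\min\{\chi,1\}\Delta/\varepsilon^2)$ bits. Here $d_0$ is the shared dimension, $\chi$ is the coupling between shared and personal parameters, and $\Delta$ is the initial gap. The bound is tight: it is the size of a compressed training trajectory, which a stateless device can replay. Under a weight-decay condition, a shared model suitable for finetuning does exist, by Brouwer's theorem, but finding it or any other short message takes exponentially many queries. The download bound also holds for full personalization with a proximal penalty.

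## 1 Introduction

In federated learning (McMahan et al., 2017), $n$ devices train a model together while their data stay local. Because the data differ across devices, the model is often split into shared parameters $u\in\mathbb R^{d_0}$ and personal parameters $v_i\in\mathbb R^{d_1}$. With $V=(v_1,\dots,v_n)$, the training problem is

$$\min_{u,V}\ F(u,V):=\frac1n\sum_{i=1}^n F_i(u,v_i).\tag{1}$$

Personalizing the whole model with a proximal penalty is the special case

$$F_i(u,v_i)=f_i(v_i)+\tfrac\lambda2\|v_i-u\|^2.\tag{2}$$

For nonconvex losses, one asks for an *$\varepsilon$-stationary* output, meaning $\mathbf E\,\mathcal G(u,V)\le\varepsilon^2$ where

$$\mathcal G(u,V):=\|\nabla_uF(u,V)\|^2+\frac1n\sum_{i=1}^n\|\nabla_vF_i(u,v_i)\|^2 .$$

Pillutla et al. (2022) proved that two algorithms, FedAlt and FedSim, reach this goal with $m$ devices per round. Both are stateful: each device keeps $v_i$ and improves it over many visits. Accordingly, the bounds on the number of rounds grow with $n/m$.

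Large deployments work differently, since over 99% of their devices may never be sampled (Singhal et al., 2021). Training produces a shared model, and each device later computes $v_i$ from it. Pillutla et al. tested this stateless regime but did not analyze it. On their landmark task with adapters, stateful FedAlt reaches 66.41% accuracy, stateless FedAlt reaches 64.10%, and finetuning alone reaches 63.86%.

Could a better stateless method recover the stateful guarantee? We study a form of this question that covers every method: *how many bits must a typical device receive to compute its part of a stationary point?*

**Contributions.** Let $K=\min\{\chi,1\}\Delta/\varepsilon^2$, in the notation of §3.1.

- We prove a *lower bound* of $\Omega(d_0K)$ bits for almost every device, unless it makes exponentially many queries. It holds for arbitrary randomized, interactive and stateful protocols. It rules out any combination of a fixed-precision shared model with efficient finetuning, and it extends to (2).
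- We give a *matching upper bound*. A stateless algorithm trains on a number of devices independent of $n$, and then serves all the others with one broadcast of $O(d_0K)$ bits.
- We separate *existence from search*. If the shared gradient points outward at large norm, as it does under weight decay, then a message of $\widetilde O(d_0)$ bits exists. Even so, protocols with subexponentially many queries still need $\Omega(d_0K)$ bits per device.

**Related work.** Chen et al. (2023) sharpened the rates of Pillutla et al., again with stateful devices and a factor $n/m$. Singhal et al. (2021) introduced the stateless method FedRecon, and Mishchenko et al. (2023) analyzed a method of this type under cocoercivity. For (2), Dinh et al. (2020) handle nonconvex $f_i$ when $\lambda$ is large enough to make the personal problem strongly convex. Fallah et al. (2020) prove stationarity for a different objective, the loss after one gradient step.

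Lower bounds on rounds and gradient calls are known for strongly convex personalization (Hanzely et al., 2020, 2021). The closest nonconvex results are the downlink bounds of Gruntkowska et al. (2024) and Tyurin (2025). They concern the workers that train a non-personalized model, and they restrict the algorithm and its compressors. In that setting, a device that does not train needs only the final model. Our bound allows any encoding and applies to those devices too.

Several tools are borrowed. Hiding random directions from a gradient oracle follows Carmon et al. (2020), and the union bound over messages is standard for algorithms with advice (e.g., Aaronson, 2005). Lemma 10 adapts the hidden path of Hirsch et al. (1989); see also Rubinstein (2016). The upper bound executes the *virtual full participation* sequence that Pillutla et al. use in their analysis. It also uses geometric stopping (Lei and Jordan, 2017), variable-length quantization (Alistarh et al., 2017), and the practice of sending devices the updates they missed (Sattler et al., 2020). The main new ingredient is the ratchet of §3.2.

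## 2 Protocols for Partially Personalized Models

A *protocol* consists of a server program and $n$ device programs. They know the problem parameters and share a random string. Device $i$ can do three things, in any order:

- query $F_i$ and its full gradient at any point $(u,v)$;
- send anything to the server, including real vectors;
- read the next bit that the server has sent to it.

A device has no other input. The bits it reads form its *download*. At the end, the server outputs $u$ and device $i$ outputs $v_i$. Programs are arbitrary measurable maps, with no limit on memory, computation or rounds. A sampling schedule that does not depend on the instance can be included in the shared random string.

With messages at finite precision, this covers FedAlt, FedSim and FedRecon. It also covers learned initializations, learned finetuning rules and messages tailored to each device.

## 3 Algorithms and Download Complexity

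We list the assumptions in §3.1, explain the main construction in §3.2, and state the results in §3.3.

### 3.1 Assumptions

We use the assumptions of Pillutla et al., with $u$ and $v_i$ rescaled so that their smoothness constants $L_u$ and $L_v$ equal one.

**Assumption 1 (Smoothness).** Each $\nabla_uF_i$ is $1$-Lipschitz in $u$ and $\chi$-Lipschitz in $v_i$. Each $\nabla_vF_i$ is $1$-Lipschitz in $v_i$ and $\chi$-Lipschitz in $u$.

**Assumption 2 (Bounded variance).** Devices have unbiased stochastic partial gradients with variance at most $\sigma^2$.

**Assumption 3 (Gradient diversity).** For all $u$ and $V$, $\frac1n\sum_i\|\nabla_uF_i(u,v_i)-\nabla_uF(u,V)\|^2\le\delta^2$.

An *instance* satisfies these assumptions and has gap $F(0,0)-\inf F\le\Delta$. Our lower bounds hold even with exact gradients. Logarithms are base two, and

$$\bar\chi=\min\{\chi,1\},\qquad K=\bar\chi\Delta/\varepsilon^2,\qquad D=\min\{d_0,\ d_1/K\}.$$

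### 3.2 The Challenge of Short Messages and the Ratchet

**Hard training is not enough.** The usual hard functions make a stationary point slow to find. Once it is found, however, it can be sent to everyone as one vector. We need the personal parameters to depend on information that passed through $u$ and was then erased. We must also exclude every stationary point that could be described without this information.

**The ratchet.** One shared coordinate $\theta$ moves on a circle of length $N\asymp K$. Near position $j$, half of the devices pull a part of $u$ toward a random vector, the $j$-th *key*. This part of $u$ is soon overwritten by another key. A device in the other half has $N$ personal blocks, and it can *open* block $j$ only by querying near key $j$.

An open block $j$ pushes $\theta$ forward with unit force near position $j$, and backward with force $1/N$ everywhere. If the personal gradients are small, the blocks whose keys are currently in $u$ must be open. Therefore

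$$-\partial_\theta F\ \approx\ 1-(\text{fraction of open blocks}).$$

So $\theta$ can rest only when nearly all blocks are open. Each key carries $\Omega(d_0)$ bits, which gives the bound. Using two sets of keys makes the argument apply to both halves.

### 3.3 Comparing Finetuning and Replay

We begin with the lower bound, proved in Appendix A.2.

**Theorem 1 (Download lower bound).** *For every $p\in(0,1)$ there is $c_p>0$ with the following property. Suppose*

$$n\ge2,\qquad K\ge1/c_p,\qquad D\ge(\log K)/c_p,\qquad\delta\ge\varepsilon/c_p.$$

*Call a device **light** in a run if it downloads at most $c_pd_0K$ bits and makes at most $2^{c_pD}$ queries. If a protocol has $\varepsilon$-stationary output on every instance, then on some instance the expected fraction of light devices is less than $p$.*

The personal part can be a small fraction of the model, since $d_1$ of order $K\log Q$ suffices against $Q\ge K$ queries. The theorem also lets the server and a group of training devices use unlimited resources.

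The matching algorithm sends a sequence of *anchors* $\bar u^k$ that follow the shared iterates. Let $\mathrm{rd}_a$ round each coordinate to the nearest multiple of $a/\sqrt{d_0}$.

> **Algorithm 1 (FedReplay).** Inputs are $\varepsilon_0,T,m$. All minibatches are large enough to have variance at most $\varepsilon_0^2$. Start from $u^0=\bar u^0=0$ and $v_i^0=0$. For $k=0,\dots,T-1$:
>
> 1. For every $i$, *define* $v_i^{k+1}$ by taking $J$ minibatch gradient steps of size one on $F_i(\bar u^k,\cdot)$ from $v_i^k$, where $\Pr(J=j)=2^{-j-1}$ for $j\ge0$. The randomness comes from an independent seed indexed by $(i,k)$, so the device can recompute $v_i^{k+1}$ from the anchors.
> 2. Sample $m$ devices uniformly with replacement and send them $u^k$ and $\bar u^0,\dots,\bar u^k$. Each returns a fresh minibatch estimate of $\nabla_uF_i(u^k,v_i^{k+1})$. Let $g^k$ be the average.
> 3. Set $u^{k+1}=u^k-\mathrm{rd}_{\varepsilon_0}(g^k)$.
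> 4. If $\chi\ge1$, set $\bar u^{k+1}=u^{k+1}$. Otherwise keep the old anchor unless $\|u^{k+1}-\bar u^k\|>\varepsilon_0/\chi$. In that case set $\bar u^{k+1}=\bar u^k+\mathrm{rd}_{\varepsilon_0/\chi}(u^{k+1}-\bar u^k)$.
>
> Draw $k$ uniformly from $\{0,\dots,T-1\}$ and broadcast the anchors up to $k$. The server outputs $u^k$ and device $i$ outputs $v_i^{k+1}$.

**Theorem 2 (Convergence of FedReplay).** *Let $K\ge1$ and $d_0\ge\log(\Delta/\varepsilon^2)$. Choose $\varepsilon_0=\varepsilon/3$, $T=\lceil\Delta/\varepsilon_0^2\rceil$ and $m=1+\lceil\delta^2/\varepsilon_0^2\rceil$. Then the output is $\varepsilon$-stationary. In expectation, the broadcast has $O(d_0K)$ bits, and replaying it takes $O(T(1+\sigma^2/\varepsilon^2))$ stochastic gradients.*

The proof is in Appendix A.3. Training contacts at most $Tm$ devices. Hence for $n\gg Tm$, and in the regime of Theorem 1, the optimal download of a typical device is

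$$\Theta\bigl(d_0\min\{\chi,1\}\,\Delta/\varepsilon^2\bigr)\ \text{bits}.$$

For $\chi\ge1$ the final model is the last anchor. Otherwise it can be appended at an expected cost of $O(d_0\log T)$ bits.

**Two regimes with short messages.** Call an instance *$R$-confined* if $\langle\nabla_uF(u,V),u\rangle\ge0$ for all $V$ whenever $\|u\|\ge R$. Weight decay ensures this when the unregularized shared gradients are bounded. The instance behind Theorem 1 is periodic and is not confined.

Let $A_i$ be any measurable finetuning maps with $\|\nabla_vF_i(u,A_i(u))\|\le\varepsilon/4$ for all $u$. Gradient descent provides such maps.

**Proposition 3 (When a shared model suffices).** *Let $n\ge2$.*

*(a) If $\delta\le\varepsilon/8$ and $\|\nabla_uF(u,0)\|\le\varepsilon/4$, then $v_i=A_i(u)$ gives $\mathcal G(u,V)\le\varepsilon^2$.*

*(b) Suppose the instance is $R$-confined and $n\ge16\delta^2/\varepsilon^2$. Let $\xi_i\sim\mathcal N(0,s^2I/d_0)$ be independent, with $s=\varepsilon/(4\max\{\chi,1\})$. There is a model $u$, described by $\widetilde O(d_0)$ bits, for which $v_i=A_i(u+\xi_i)$ gives $\mathbf E\,\mathcal G(u,V)\le\varepsilon^2$. The hidden factor is logarithmic in $d_0$, $R/\varepsilon$, $\delta/\varepsilon$ and $\chi$.*

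Part (a) shows that the condition on $\delta$ in Theorem 1 is sharp up to a constant. Part (b) suggests that weight decay might rescue finetuning. The next theorem shows that the model it promises cannot be found efficiently. Both results are proved in Appendix A.4.

**Theorem 4 (Short messages are hard to find).** *The constant $c_p$ can be chosen so that the following also holds. Assume the conditions of Theorem 1, and let $\delta\ge\sqrt K\varepsilon/c_p$ and $R\ge\Delta/(c_p\varepsilon)$. Suppose a protocol makes at most $2^{c_pd_0}$ queries in total and has $\varepsilon$-stationary output on every $R$-confined instance. Then on some $R$-confined instance the expected fraction of light devices is less than $p$.*

**Extensions and discussion.** Theorem 1 explains the factor $n/m$ in the stateful rates. Suppose a protocol sends $b$ bits to each of $m$ devices in each of $T$ rounds, and $b$ bits to everyone at the end. If it respects the query limit, then taking $p=1/2$ gives $Tmb+nb\ge c_pnd_0K/2$. With $b=O(d_0)$ and large $K$, this forces $T=\Omega(nK/m)$.

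The lower bound does not depend on a complicated interaction between $u$ and $v_i$. Appendix A.5 shows that a quadratic penalty is enough.

**Theorem 5 (Full personalization).** *Consider the objectives (2), without rescaling, with gap at most $\Delta$ and with $L$-Lipschitz gradients $\nabla f_i$ on $\mathbb R^{d_0}$. Redefine $K=\lambda\Delta/\varepsilon^2$ and $D=d_0/K$. For a suitable $c_p>0$, the conclusion of Theorem 1 holds for this class whenever $n\ge2$, $\lambda\le c_pL$, $K\ge1/c_p$ and $D\ge(\log K)/c_p$.*

Dinh et al. (2020) compute each personal model from a single reference model, and their nonconvex guarantee requires $\lambda>2\sqrt2L$. By Theorem 5, every efficient method of that form needs $\lambda=\Omega(L)$.

## 4 Discussion

Keeping $v_i$ on a device can look like a mere warm start. In the nonconvex setting, it can hold information that the final shared model has lost. A device without that state may have to download as many bits as a whole training run contains.

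These are worst-case results about stationarity, and they do not predict test accuracy on a particular task. Some limit on queries is necessary, because a device that can minimize $F_i(u,\cdot)$ globally needs only a near-optimal $u$. We leave open the exact complexity when $d_1\ll K$, and whether Theorem 4 holds with $\delta=O(\varepsilon)$.

# Appendix

## A Download Complexity: Full Proofs

We define the hard instance in §A.1 and prove Theorem 1 in §A.2. FedReplay is analyzed in §A.3, short messages in §A.4, and full personalization in §A.5. Two technical lemmas are in §A.6.

### A.1 Notation and the Hard Instance

The letters $c,C$ denote positive absolute constants that may change from line to line. Fix a smooth $h:\mathbb R\to[0,1]$ with $h=0$ on $(-\infty,0]$, $h=1$ on $[1,\infty)$, and $h'>0$ on $(0,1)$. In any dimension, let

$$W(w)=\sqrt{1+\|w\|^2}-1,\qquad\beta(w)=1-h(16\|w\|^2-1).$$

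The gradient and Hessian of $W$ have norm at most one, and $\|\nabla W(w)\|>1/5$ when $\|w\|\ge1/4$. The bump $\beta$ equals one for $\|w\|\le1/4$ and vanishes near every $w$ with $\|w\|\ge1/2$. Both $\nabla W(w)$ and $-\nabla\beta(w)$ are nonnegative multiples of $w$.

For a uniform unit vector $a\in\mathbb R^k$, a fixed unit vector $x$ and $0\le s<1$, we have $\Pr(\langle a,x\rangle\ge s)\le e^{-ks^2/2}$ (Ball, 1997). A ball of radius $1/2$ meets the sphere inside such a cap with $s=\sqrt3/2$. Hence, for every $x\in\mathbb R^k$,

$$\Pr(\|a-x\|\le1/2)\le2^{-k/2}.\tag{3}$$

**Periodic functions.** Let $N$ be a positive multiple of six, and put

$$\phi(\theta)=h(\theta+1)-h(\theta),\qquad\zeta(\theta)=h(3-2|\theta|).$$

For $j\in\mathbb Z_N$, let $\phi_j(\theta)=\sum_{k\in\mathbb Z}\phi(\theta-j-kN)$, and define $\zeta_j$ in the same way. Then $\phi_j\ge0$, $\sum_j\phi_j=1$, and each $\phi_j$ integrates to one over a period. Define $S_j$ by

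$$S_j'=\phi_j-1/N,\qquad\min S_j=0.$$

It is periodic with values in $[0,1]$, and $\sum_j|S_j'|\le2$.

**Keys and locks.** Split the devices into teams $0$ and $1$, each of size at least $n/3$. Draw independent uniform unit vectors: *keys* $a_{tj}\in\mathbb R^d$ for $t\in\{0,1\}$, and *locks* $b_{ij}\in\mathbb R^\ell$ for each device $i$, where $j\in\mathbb Z_N$.

The personal variable is $v=(v_j)_{j\in\mathbb Z_N}$ with blocks $v_j\in\mathbb R^\ell$. The shared variables are $\theta\in\mathbb R$ and $y=(y_0,y_1)$, where $y_t$ has three components in $\mathbb R^d$. Write $y_{tj}$ for component $j\bmod3$ of $y_t$.

Let $Y_t(\theta)\in(\mathbb R^d)^3$ have $k$-th component $\sum_{j\equiv k\ (\mathrm{mod}\ 3)}\zeta_j(\theta)a_{tj}$. From the supports of $\phi$ and $\zeta$,

$$\phi_j(\theta)>0\quad\Longrightarrow\quad\zeta_j(\theta)=1\ \text{ and }\ Y_{tj}(\theta)=a_{tj}.\tag{4}$$

**Losses.** Let $\eta\in(0,1]$ and $P_{tj}=\zeta_j(\theta)\beta(y_{tj}-a_{tj})$. A device $i$ in team $t$ has loss

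$$G_i(\theta,\kappa,y,v)=W\bigl(y_{1-t}-\kappa Y_{1-t}(\theta)\bigr)+\sum_{j}\Bigl[\eta W(v_j-\kappa P_{tj}b_{ij})-\kappa S_j(\theta)\beta(v_j-b_{ij})\Bigr].\tag{5}$$

The parameter $\kappa\in[0,1]$ is needed only in §A.4. Elsewhere $\kappa=1$ and $u=(\theta,y)$. Let $G=\frac1n\sum_iG_i$. We measure the fraction of open blocks by

$$\alpha_j=\frac1n\sum_i\beta(v_{ij}-b_{ij}),\qquad\alpha=\frac1N\sum_j\alpha_j.$$

### A.2 Proof of the Lower Bound

**Proof of Theorem 1.** We use Claims 6 to 8 below. For small $\eta$, Claim 7 shows that every point of the instance $(G_i)$ satisfies

$$1-\alpha\le C\eta+C\sqrt{\mathcal G}/\eta.\tag{6}$$

*Rescaling.* By Claim 6, there is an absolute $L_0\ge1$ such that the Hessians have norm at most $L_0$ and the gap is at most $L_0N$. Put $g=\varepsilon/\eta^2$, $\nu=\bar\chi/L_0$, and

$$F_i(u,v)=(g^2/\nu)\,G_i(\nu u/g,\ \nu v/g).\tag{7}$$

This multiplies gradients by $g$, Hessians by $\nu$, and the gap by $g^2/\nu$. Let $N$ be the largest multiple of six with $N\le\eta^4K/L_0^2$. Take $d=\lfloor(d_0-1)/7\rfloor$ and $\ell=\lfloor d_1/N\rfloor$, and let the losses ignore any unused coordinates. Then Assumption 1 holds, the gap is at most $\Delta$, and Assumption 3 holds whenever $\delta\ge Cg$.

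*Conclusion.* A protocol that is $\varepsilon$-stationary for $(F_i)$ gives a protocol for $(G_i)$ with $\mathbf E\sqrt{\mathcal G}\le\eta^2$. Let $\eta$ be a small absolute multiple of $p$. Then (6) gives $\mathbf E[1-\alpha]\le p/4$.

Now take $c_p$ small in terms of $\eta$. The hypotheses give $N\ge c\eta^4K$ and $\min\{d,\ell\}\ge D/8$. Thus Claim 8 applies with $B=c_pd_0K$ and $Q=\lfloor2^{c_pD}\rfloor$, and its two error terms sum to at most $p/4$. The expected fraction of light devices is at most $3p/4$ on average over keys and locks. The same bound therefore holds for some fixed choice of them. ∎

**Claim 6 (Regularity).** *We have $G_i\ge-N$ everywhere, and $G_i\le1$ when $y=0$ and $v=0$. Moreover,*

$$|\partial_\theta G_i|,\ \|\nabla_yG_i\|,\ \|\nabla_{v_j}G_i\|\le C,\qquad|\partial_\kappa G_i|\le CN,\qquad\|\nabla_v\partial_\kappa G_i\|\le C\sqrt N.$$

*Every other block of the Hessian in $(\theta,\kappa,y,v)$ has norm at most $C$.*

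*Proof.* The bounds on values follow from $W\ge0$, $0\le S_j\le1$ and $\|Y_t\|^2\le3$, since all the bumps vanish at $y=0$, $v=0$.

Near any $\theta$, all but at most four of the functions $\zeta_j$ vanish identically, and likewise for $\phi_j$. So the derivatives of $Y_t$ are bounded, and at most four of the terms $\eta W(\cdot)$ depend on $(\theta,\kappa,y)$. The Hessian in $v$ is block diagonal with bounded blocks.

It remains to consider $\kappa\sum_jS_j\beta(v_j-b_{ij})$. Its derivatives involving $\theta$ are bounded because $\sum_j(|S_j'|+|S_j''|)\le C$. Its $\kappa$-derivative is a sum of $N$ bounded terms in separate blocks, which gives the bounds $CN$ and $C\sqrt N$. ∎

**Claim 7 (Ratchet).** *Let $\kappa=1$, let $\eta$ be at most a small absolute constant, and put*

$$r=\|\nabla_yG\|+\max_j\frac1n\sum_i\|\nabla_{v_j}G_i\|.$$

*Then $\partial_\theta G\le-(1-\alpha)+C\eta+Cr/\eta$.*

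*Proof.* Let $\pi_t\ge1/3$ be the fraction of devices in team $1-t$. The gradient $\nabla_{y_t}G$ differs from $\pi_t\nabla W(y_t-Y_t)$ by at most $C\eta$. Hence

$$\|\nabla W(y_t-Y_t)\|\le3r+C\eta.\tag{8}$$

The $W$ terms in (5) therefore contribute at most $C(r+\eta)$ to $\partial_\theta G$. The remaining terms contribute

$$-\sum_j(\phi_j-1/N)\alpha_j=-(1-\alpha)+\sum_j\phi_j(1-\alpha_j).$$

It suffices to bound the last sum by $5r/\eta$. This is immediate if $r\ge\eta$, so assume $r<\eta$. Then (8) gives $\|y_t-Y_t\|\le1/4$ for both teams. By (4), $P_{tj}=1$ whenever $\phi_j(\theta)>0$. For such $j$, with $w=v_{ij}-b_{ij}$,

$$\nabla_{v_j}G_i=\eta\nabla W(w)-S_j\nabla\beta(w).$$

Both $\eta\nabla W(w)$ and $-S_j\nabla\beta(w)$ are nonnegative multiples of $w$. If $\beta(w)<1$, then $\|w\|>1/4$, so their sum has norm at least $\eta/5$. Thus $1-\beta(w)\le5\|\nabla_{v_j}G_i\|/\eta$. Averaging over $i$ gives $1-\alpha_j\le5r/\eta$. ∎

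**Claim 8 (Opening blocks requires bits).** *Consider any protocol in which device $i$ may query $G_i$ at arbitrary points $(\theta,\kappa,y,v)$. Here call a device light if it reads at most $B$ bits and makes at most $Q$ queries. If $B\le dN/16$ and $N(Q+1)\le2^{\min\{d,\ell\}/4}$, then*

$$\mathbf E[\text{fraction of light devices}]\le2\,\mathbf E[1-\alpha]+2^{1-dN/16}+2^{1-\ell/4}.$$

*Proof.* Fix a device $i$ in team $t$, and count its output as a final query with $y=0$. A query *touches* key $j$ if $\|y_{tj}-a_{tj}\|\le1/2$. It touches lock $j$ if $\|v_j-b_{ij}\|\le1/2$.

*Few keys are touched.* Let $\mathcal A$ be the event that the device is light and touches at least $k=N/2$ keys. Condition on the shared randomness, the locks and the other team's keys. Fix a string of at most $B$ bits. Feeding this string to the device, and stopping after $Q+1$ queries, defines a deterministic query algorithm. The answer to a query depends on $a_{tj}$ only if that query touches key $j$.

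List the first $k$ distinct keys touched as $j_1,\dots,j_k$, breaking ties by index. Let $q_1\le\dots\le q_k$ be the queries that first touch them. There are at most $(N(Q+1))^k$ possible lists.

When a given list occurs, query $q_s$ is the same as in the run where $P_{tj}$ is replaced by zero for all $j\notin\{j_1,\dots,j_{s-1}\}$. In that run, the query is a function of $a_{tj_1},\dots,a_{tj_{s-1}}$ alone. Applying (3) for $s=1,\dots,k$ in turn, the list has probability at most $2^{-dk/2}$.

On $\mathcal A$, the algorithm defined by the actual download touches at least $k$ keys. A union bound over strings and lists gives

$$\Pr(\mathcal A)\le2^{B+1}\bigl(N(Q+1)2^{-d/2}\bigr)^{N/2}\le2^{1-dN/16}.$$

*A lock is rarely found without its key.* Let $\mathcal E_j$ be the event that one of the device's first $Q+1$ queries touches lock $j$, while none of them touches key $j$. Run the entire protocol again, with the $j$-th summand of $G_i$ replaced by $\eta W(v_j)$. This modified run is independent of $b_{ij}$.

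The two oracles agree on queries that touch neither key $j$ nor lock $j$. On $\mathcal E_j$, the runs therefore agree until the first query touching lock $j$ has been issued. By (3), $\Pr(\mathcal E_j)\le(Q+1)2^{-\ell/2}\le2^{-\ell/4}$.

*Combining the bounds.* Outside $\mathcal A$, a light device misses at least half of the keys. For each missed key $j$, its output has $\beta(v_{ij}-b_{ij})=0$ unless $\mathcal E_j$ occurs. Hence

$$\mathbf 1_{\text{light}}\le\mathbf 1_{\mathcal A}+\frac2N\sum_j\bigl(1-\beta(v_{ij}-b_{ij})+\mathbf 1_{\mathcal E_j}\bigr).$$

Take expectations and average over $i$. ∎

### A.3 Convergence Analysis of FedReplay

**Proof of Theorem 2.** If $f$ has a $1$-Lipschitz gradient, then for every vector $g$,

$$f(w-g)\le f(w)-\tfrac12\|\nabla f(w)\|^2+\tfrac12\|g-\nabla f(w)\|^2.\tag{9}$$

*The $v$-step.* Condition on everything before step $k$. The seeds of step $k$ are independent of this history. Let $f=F_i(u^k,\cdot)$, let $w_j$ be the local iterates without stopping, and put $m_j=\mathbf Ef(w_j)$.

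The anchors satisfy $\chi\|\bar u^k-u^k\|\le\varepsilon_0$, so each gradient estimate has mean squared error at most $2\varepsilon_0^2$. By (9),

$$m_j-m_{j+1}\ge\tfrac12\mathbf E\|\nabla f(w_j)\|^2-\varepsilon_0^2.$$

Since $f$ is bounded below, $|m_j|$ grows at most linearly. Summation by parts then gives

$$m_0-\mathbf Ef(w_J)=\sum_{j\ge0}2^{-j-1}(m_j-m_{j+1})\ge\tfrac12\mathbf E\|\nabla f(w_J)\|^2-\varepsilon_0^2.$$

*The $u$-step.* The sample at step $k$ is independent of $(u^k,V^{k+1})$. So $g^k$ estimates $\nabla_uF(u^k,V^{k+1})$ with mean squared error at most $2\varepsilon_0^2$. Rounding moves it by at most $\varepsilon_0/2$, which raises this bound to at most $4\varepsilon_0^2$. Apply (9), add the averaged $v$-steps, and telescope:

$$\frac1T\sum_{k<T}\mathbf E\,\mathcal G(u^k,V^{k+1})\le\frac{2\Delta}T+6\varepsilon_0^2\le8\varepsilon_0^2\le\varepsilon^2.$$

It follows that $\sum_k\mathbf E\|g^k\|$ and $\sum_k\mathbf E\|u^{k+1}-u^k\|$ are both at most $5T\varepsilon_0$.

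*Message length.* Writing the integer coordinates of $\mathrm{rd}_a(w)$ in signed unary takes at most $d_0(3+\|w\|/a)$ bits. For $\chi\ge1$, the increments therefore cost $O(d_0T)$ bits in expectation.

Now let $\chi<1$. Initially and after each change, the anchor is within $\varepsilon_0/(2\chi)$ of the iterate. The iterates thus travel a distance $l\ge\varepsilon_0/(2\chi)$ before the next change. Encoding that change and its time costs $O((d_0+\log T)\chi l/\varepsilon_0)$ bits. Summing over changes, and adding the index $k$, gives $O(d_0K)$ expected bits.

Finally, $\mathbf EJ=1$ and each minibatch has size $O(1+\sigma^2/\varepsilon^2)$, which gives the query bound. ∎

### A.4 Existence and Hardness of Short Messages

**Proof of Proposition 3.** (a) By Lemma 9, changing $V$ changes $\nabla_uF(u,V)$ by at most $\sqrt8\delta$. Hence $\mathcal G\le(\varepsilon/4+\sqrt8\delta)^2+\varepsilon^2/16\le\varepsilon^2$.

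(b) Let $\Gamma(u)=\mathbf E\nabla_uF(u,V)$ with $v_i=A_i(u+\xi_i)$. The laws of $u+\xi_i$ and $u'+\xi_i$ have total variation distance at most $\sqrt{d_0}\|u-u'\|/s$. By smoothness and Lemma 9, $\Gamma$ is Lipschitz with constant $L_\Gamma=1+3\delta\sqrt{d_0}/s$.

Confinement gives $\langle\Gamma(u),u\rangle\ge0$ on the sphere of radius $R$. By Brouwer's theorem, $\Gamma$ has a zero in the closed ball. A fixed $\varepsilon/(2L_\Gamma)$-net of this ball therefore contains a point $u$ with $\|\Gamma(u)\|\le\varepsilon/2$. Its index takes $O(d_0\log(2+RL_\Gamma/\varepsilon))$ bits.

At this point, independence and Lemma 9 give $\mathbf E\|\nabla_uF\|^2\le\varepsilon^2/4+8\delta^2/n\le3\varepsilon^2/4$. Also $\mathbf E\|\nabla_vF_i\|^2\le(\varepsilon/4+\chi s)^2\le\varepsilon^2/4$. ∎

**Proof of Theorem 4.** We replace the circle by an exponentially long curve in a bounded region. Take $d$ as in §A.2, and let $(\Phi,\kappa,\Theta,E)$ come from Lemma 10 with $k=d_0-6d-1$, independently of the keys and locks. With $u=(z,y)$ and $z'=z/\sqrt N$, define

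$$H_i(u,v)=\Lambda N\,\Phi(z')+G_i\bigl(\sqrt N\,\Theta(z'),\ \kappa(z'),\ y,\ v\bigr),\qquad H=\frac1n\sum_iH_i.$$

This is well defined and smooth because $G_i$ does not depend on $\theta$ when $\kappa=0$.

*Regularity.* As a function of $z$, the first argument of $G_i$ has bounded gradient and Hessian. The second has gradient $O(N^{-1/2})$ and Hessian $O(N^{-1})$. By Claim 6, the $G_i$ term has bounded Hessian, and its $z$-gradient has norm at most $C_1\sqrt N$.

Set $\Lambda=(C_1+1)/c_0$, with $c_0$ from Lemma 10. Then $H_i$ has Hessian $O(1)$, the gap is $O(N)$, and Assumption 3 holds with $\delta^2=O(N)$. For small $\eta$ we have $\langle\nabla_yH,y\rangle\ge\|y\|/4-C$. Together with Lemma 10(a), this gives

$$\langle\nabla_uH,u\rangle\ge\|u\|/4-CN.$$

After the rescaling (7), with a larger absolute $L_0$, the diversity is at most $Cg\sqrt N\le C\sqrt K\varepsilon$. The confinement radius is at most $CNg/\nu\le C\Delta/\varepsilon$. So the instance is in the required class.

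*Stationarity.* If $\|\nabla\Phi(z')\|>c_0$, then $\|\nabla_zH\|\ge1\ge1-\alpha$. Otherwise, if $z'\notin E$, Lemma 10(b) gives $\kappa=1$ near $z'$ and a bounded vector $X$ with

$$\langle\nabla_zH,X\rangle=\Lambda\sqrt N\langle\nabla\Phi,X\rangle+\partial_\theta G\le\partial_\theta G.$$

By Claim 7, inequality (6) holds for $(H_i)$ whenever $z'\notin E$.

*Conclusion.* Fix the keys, locks and shared randomness. The whole protocol is then an algorithm of the kind in Lemma 10(c), so its output has $z'\in E$ with probability at most $2^{-c_0k}$. As in §A.2, we get $\mathbf E[1-\alpha]\le p/4+2^{-c_0k}$.

Conditionally on $(\Phi,\kappa,\Theta)$, each query to $H_i$ can be answered by one query to $G_i$. So Claim 8 applies. For small $c_p$, it bounds the expected fraction of light devices by $3p/4+2^{1-c_0k}<p$. ∎

### A.5 Full Model Personalization

**Proof of Theorem 5.** Put $\mu=\eta^4$. Use the losses $f_i(u,v)=G_i(u,v/\mu)$ and the penalty weight $1/\mu$. Write the personal models as $w_i=(u_i,\mu v_i)$ and the reference model as $w_0=(u_0,\mu v_0)$. The partial gradients of the penalized objective are

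$$\rho_i=\nabla f_i(w_i)+\frac{w_i-w_0}\mu,\qquad\rho_0=\frac1n\sum_i\frac{w_0-w_i}\mu.$$

Let $\tau=\|\rho_0\|+\frac1n\sum_i\|\rho_i\|\le2\sqrt{\mathcal G}$. We show that (6) holds for this objective. We may assume $\tau\le1$, since otherwise (6) is trivial.

*The $u$-coordinates.* The average of the $\nabla f_i(w_i)$ equals $\rho_0+\frac1n\sum_i\rho_i$, so its norm is at most $\tau$. Since $\nabla_uG_i$ is bounded, $\frac1n\sum_i\|u_i-u_0\|\le C\mu$. Replacing each $u_i$ by $u_0$ therefore changes the gradients of the $G_i$ by at most $C\mu$ on average. In particular, $\|\nabla_uG(u_0,V)\|\le\tau+C\mu$.

*The blocks.* Fix $j$. Let $x_i=\nabla_{v_j}G_i(u_i,v_i)$ and $\bar v=\frac1n\sum_i\|v_{ij}\|$. The $j$-th blocks of the identities above give

$$x_i=\mu(\rho_{ij}-v_{ij}+v_{0j}),\qquad\Bigl\|\frac1n\sum_ix_i\Bigr\|\le\mu\tau,\qquad\|v_{0j}\|\le\bar v+\tau.$$

From (5), $\|x_i\|\le C$ and $\langle x_i,v_{ij}\rangle\ge\eta\|v_{ij}\|-C$. Since $\mu\tau\le\eta$,

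$$\frac1n\sum_i\|x_i\|^2\le\mu\bigl(C-\eta\bar v+\mu\tau(\bar v+\tau)\bigr)\le C\mu.$$

At $(u_0,V)$, both $r$ and $|\partial_\theta G|$ are thus at most $\tau+C\eta^2$. Claim 7 gives (6).

*Rescaling.* Apply (7) to the penalized objective with $\nu=\mu\lambda$. The penalty weight becomes $\lambda$, and the smoothness of $f_i$ becomes at most $C\lambda/\mu\le L$. The gap is at most $2Ng^2/(\mu\lambda)$, so we can take $N$ of order $\eta^8K$. Give half of the $d_0$ coordinates to $u$ and half to $v$. The conclusion follows from Claim 8 as in §A.2. ∎

### A.6 Technical Lemmas

The first lemma limits how much personal parameters can change the shared gradient.

**Lemma 9.** *Let $n\ge2$, fix $u$, and let $\omega_i$ be the diameter of $\{\nabla_uF_i(u,v):v\in\mathbb R^{d_1}\}$. Under Assumption 3, $\frac1n\sum_i\omega_i^2\le8\delta^2$.*

*Proof.* For each $i$, pick two points of this set, at distance $\omega_i'$. Let $g_i$ be one of them, chosen uniformly and independently, and let $\bar g$ be the average. Then

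$$\delta^2\ge\mathbf E\,\frac1n\sum_i\|g_i-\bar g\|^2\ge\Bigl(1-\frac1n\Bigr)\frac1n\sum_i\frac{\omega_i'^2}4.$$

Take the supremum over the pairs. ∎

The second lemma gives a potential whose near-critical points lie along a long hidden curve.

**Lemma 10 (Hidden track).** *There are absolute constants $c_0\in(0,1)$ and $C$ such that, for all large $k$, there is a random tuple $(\Phi,\kappa,\Theta,E)$ as follows. The functions $\Phi\ge0$ and $\kappa\in[0,1]$ are smooth on $\mathbb R^{k+1}$, the real function $\Theta$ is smooth near $\operatorname{supp}\kappa$, and $E\subset\mathbb R^{k+1}$.*

*(a) The gradients and Hessians of $\Phi,\kappa,\Theta$ have norm at most $C$. Also $\Phi(0)\le C$, $\kappa(z)=0$ for $\|z\|\ge C$, and $\langle\nabla\Phi(z),z\rangle\ge\|z\|-C$.*

*(b) If $\|\nabla\Phi(z)\|\le c_0$ and $z\notin E$, then $\kappa=1$ near $z$, and some $X$ with $\|X\|\le C$ satisfies $\langle\nabla\Phi(z),X\rangle\le0$ and $\langle\nabla\Theta(z),X\rangle=1$.*

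*(c) An algorithm that evaluates these functions and their gradients at no more than $2^{c_0k}$ points outputs a point of $E$ with probability at most $2^{-c_0k}$.*

*Proof.* **The curve.** By the cap bound and a union bound, $\mathbb R^k$ contains an even number $M\ge2^{ck}$ of unit vectors whose pairwise inner products are at most $1/100$ in absolute value. Fix such a set of *codewords*, and label them $w_j$, $j\in\mathbb Z_M$, by a uniformly random bijection.

Fix an even smooth $\psi$ with $\psi(0)=1$, $\psi(1/2)\ge1/2$, $\psi'<0$ on $(0,3/2)$, and $\psi=0$ on $[3/2,\infty)$. For $s\in\mathbb R/M\mathbb Z$, let

$$\tilde\gamma(s)=\sum_{j\in\mathbb Z}\psi(s-j)w_{j\bmod M},\qquad\gamma(s)=\tilde\gamma(s)-\tilde\gamma(0).$$

Then $\|\tilde\gamma\|\le3$ and $\|\gamma\|\le6$, and the first three derivatives of $\gamma$ are bounded by $C$. For $0<s'-s\le M/2$,

$$\|\gamma(s)-\gamma(s')\|\ge c\min\{s'-s,1\}.\tag{10}$$

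To see this, choose $j$ with $s-j\in[1/4,5/4)$. The coefficient of $w_j$ in the difference is at least $c\min\{s'-s,1\}$. At most six codewords appear, and their Gram matrix is at least $0.95I$. In particular, $\|\gamma'\|\ge c$.

**The tube.** Let $\varrho\le1/100$ be a small absolute constant, and suppose $\operatorname{dist}(x,\gamma)<2\varrho$. By (10), the parameters with $\|x-\gamma(s)\|<2\varrho$ lie in one interval of length $C\varrho$. There, $\frac12\|x-\gamma(s)\|^2$ has second derivative $\|\gamma'\|^2-\langle x-\gamma,\gamma''\rangle\ge c$. So the nearest parameter $s=s(x)$ is unique, and it is smooth by the implicit function theorem. With $e=x-\gamma(s)$,

$$e\perp\gamma'(s),\qquad\nabla\|e\|^2=2e,\qquad\nabla s=\frac{\gamma'(s)}{\|\gamma'(s)\|^2-\langle e,\gamma''(s)\rangle}.$$

Thus $s$ and $\|e\|^2$ have bounded gradients and Hessians, and $\|\nabla s\|\ge c$. We represent $s$ in $(-M/2,M/2]$.

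If $\|x\|\le\varrho$, then $\|\gamma(s)\|\le2\|x\|$, so $|s|\le C\|x\|$ by (10). Since $\gamma(s)=s\gamma'(s)+O(s^2)$, a small enough $\varrho$ ensures

$$s\langle x,\gamma'(s)\rangle\ge0,\qquad\langle x,e\rangle\ge-\tfrac12\|x\|\|e\|\qquad\text{for }\|x\|\le\varrho.\tag{11}$$

**The potential.** Write $z=(x,t)\in\mathbb R^k\times\mathbb R$, and define

$$q_0=\int_0^{\|x\|}h(a-7)\,da,\quad q_1=h\Bigl(\frac{\|x\|^2}{100}\Bigr),\quad q_2=h\Bigl(\frac{\|x\|^2}{\varrho^2}\Bigr),\quad q_3=h\Bigl(\frac{\operatorname{dist}(x,\gamma)^2}{\varrho^2}\Bigr).$$

Since the curve passes through the origin, $q_2\ge q_3$. Let $g_1(t)=h(-t)$. Let $g_2\ge0$ be smooth and supported in $[-1,2]$, with $g_2'(0)=2$. Let $g_3(t)=C_2h(t/6)$, with $C_2$ so large that

$$W'(t-4)+g_2'(t)+g_3'(t)\ge\tfrac12\qquad\text{for all }t\ge0.\tag{12}$$

This is possible because the first two terms suffice near $0$ and on $[5,\infty)$, while $h'(t/6)\ge c$ in between. Set

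$$\Phi(x,t)=W(t-4)+q_0(x)+\sum_{l=1}^3g_l(t)q_l(x).$$

The claims about $\Phi$ in (a) follow, since for $l\ge1$ the functions $g_l,q_l$ are bounded and their derivatives vanish outside a ball of radius $C$.

We have $\nabla_x\Phi=\mu_1x+\mu_2e$ with $\mu_1,\mu_2\ge0$, where the second term comes from $q_3$ and is absent outside the tube. If both coefficients are positive, then $t>0$ and $\|x\|<7$. In that case $\mu_1$ comes from $q_2$, so $\|x\|<\varrho$. By (11), in every case

$$\|\nabla_x\Phi\|\ge\tfrac12\max\bigl\{\|\nabla q_0\|,\ g_1\|\nabla q_1\|,\ g_2\|\nabla q_2\|,\ g_3\|\nabla q_3\|\bigr\}.\tag{13}$$

**Near-critical points.** Choose $c_1\le\varrho/2$ so that $|g_1'|q_1$ and $|g_2'|q_2$ are at most $1/30$ when $\|x\|\le c_1$, and $|g_3'|q_3\le1/30$ when $\|e\|\le c_1$. We show that for small $c_0$, every point with $\|\nabla\Phi\|\le c_0$ lies in one of

$$Z_+=\{\|e\|\le c_1,\ |t-4|\le\tfrac14\},\qquad Z_-=\{\|e\|\le\tfrac{c_1}2,\ \|x\|\ge c_1,\ 0\le t\le2\}.$$

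If $\|x\|\le c_1$, then $|W'(t-4)|\le c_0+1/10\le1/5$, so the point is in $Z_+$. Now suppose $\|x\|>c_1$. Fix $t_0>0$ such that $g_2\ge c$, $g_2'\ge1.9$ and $|g_1'|\le0.1$ on $[-t_0,t_0]$.

- Let $t\le-t_0$. Then $g_1\|\nabla q_1\|\ge c$ if $\|x\|\le8$, and $\|\nabla q_0\|=1$ otherwise. So (13) excludes this case.
- Let $|t|\le t_0$. If $q_2\ge3/4$, then $\partial_t\Phi\ge0.3$. Otherwise $g_2\|\nabla q_2\|\ge c$. This case is excluded too.
- Let $t\ge t_0$. By (12) and $q_2\ge q_3$, we have $\partial_t\Phi\ge\frac12-C(1-q_3)$, so $q_3\le1-c$. Then $\|e\|\ge c_1/2$ would give $g_3\|\nabla q_3\|\ge c$, so $\|e\|<c_1/2$. If $t\le2$, the point is in $Z_-$. Otherwise $|W'(t-4)|\le c_0+1/30$, and it is in $Z_+$.

**The functions $\kappa$ and $\Theta$.** On $Z_-$ we have $\|\gamma(s)\|\ge c_1/2$, so $|s|\ge c_2$ for an absolute $c_2>0$. Inside the tube, let

$$E=\{\|e\|\le\varrho,\ |s|\ge M/2-3\},\qquad\Theta=\begin{cases}s,&t>3,\\-|s|,&t<3.\end{cases}$$

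Let $\kappa$ be a sum of two products of one-dimensional cutoffs in $\|e\|^2$, $s$ and $t$. Choose them so that $\kappa=1$ near $(Z_+\cup Z_-)\setminus E$ and $\kappa$ is supported in

$$\{\|e\|\le\varrho,\ |s|\le M/2-1\}\cap\Bigl(\{3.25\le t\le5\}\cup\{-1\le t\le2.75,\ |s|\ge c_2/2\}\Bigr).$$

All transition widths are absolute constants, and $\Theta$ is smooth near this set. This completes (a).

For (b), take $X=\nabla\Theta/\|\nabla\Theta\|^2$. It has no $t$-component and is parallel to $\gamma'(s)$, so $\langle\nabla\Phi,X\rangle=\mu_1\langle x,X\rangle$. On $Z_+$ we have $\mu_1=0$. On $Z_-$, $\mu_1>0$ forces $\|x\|<\varrho$, and then $\langle x,X\rangle\le0$ by (11).

**The query bound.** A *look-up* of a codeword reveals its label $j$ and the labeled words $w_{j-2},\dots,w_{j+2}$. It therefore determines $\tilde\gamma$ on $[j-\frac12,j+\frac12]$. Give the algorithm $w_{-2},\dots,w_2$ for free.

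Suppose $\operatorname{dist}(x,\gamma)<2\varrho$, and let $j$ be an integer nearest to $s(x)$. Then $\tilde x=x+\tilde\gamma(0)$ satisfies $\|\tilde x\|\le3.02$ and $\langle\tilde x,w_j\rangle\ge0.4$. If $l$ codewords have inner product at least $0.4$ with a vector of norm at most $3.02$, then $0.4\,l\le3.02\sqrt{l+l^2/100}$, so $l\le150$.

Looking up these candidates therefore answers any evaluation with at most 150 look-ups. Doing the same for an output in $E$ reveals a label within distance $4$ of $M/2$.

Consider $Q\le M^{1/4}$ look-ups. A previously unseen codeword receives a uniformly random unused label. With probability $1-O(Q^2/M)$, none of these labels is within $2Q+5$ of $M/2$. Each look-up extends the known labels by at most two positions from the label looked up. So on this event, no label within distance $4$ of $M/2$ is revealed. The success probability is $O(M^{-1/2})$, and decreasing $c_0$ gives (c). ∎
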